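# A Short Proof of the Sub-Optimality Gap Bound for Active Neural Contextual Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The `Neural-ADB` algorithm of Verma et al. (2025a) chooses which comparisons to show a human labeler and fits a neural network to the answers. Its main guarantee is a worst sub-optimality gap of $\tilde O((\tilde d/T)^{1/2})$ after $T$ comparisons. As printed, this guarantee is false: with two contexts and three arms, the gap can be $\Omega(1/\log^3T)$. The original argument assumes an upper bound on the covariance of the comparisons where it needs a conditional lower bound. With that hypothesis corrected, we prove the stated bound, with the same constants, in about a page. One application of Markov's inequality to a mixture of likelihood ratios replaces both the matrix concentration inequality and the imported confidence ellipsoid. The proof covers all selection rules at once.

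## 1 Introduction

When preference labels are expensive, a learner should choose its comparisons with care. Active contextual dueling bandits formalize this choice (Mehta et al., 2023; Das et al., 2024). Verma et al. (2025a) extend the model to non-linear rewards and propose `Neural-ADB`, which has an upper confidence bound (UCB) variant and a Thompson sampling (TS) variant. Their main result (their Theorems 2 and 3) bounds the loss of the learned policy on its worst context.

Their analysis has two separate parts. The first bounds the least eigenvalue of the observed Gram matrix by the matrix Azuma inequality (Tropp, 2012). The second imports a confidence ellipsoid for the trained network from Verma et al. (2025b), with a further result for TS. The final bound involves neither this eigenvalue nor the ellipsoid, which suggests a question:

***Can the gap be bounded directly, without either intermediate result?***

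It can, once the statement is corrected. Our contributions are the following:

- **A direct proof.** Theorem 1 bounds the gap for every selection rule. Its only outside inputs are two standard properties of a randomly initialized wide network (Fact 1). Neither involves labels, training or selection.

- **The original bound under a corrected hypothesis.** Corollary 1 gives the UCB and TS bounds with their original constants when the covariance hypothesis is a conditional lower bound.

- **A proof that a correction is needed.** We do not prove the printed statement, because it is false. Theorem 2 shows that even its rate fails for both variants with three arms. With two arms, the algorithm itself supplies the lower bound (Proposition 1).

## 2 Problem Setting

**Active contextual dueling bandit.** Let $\mathcal C$ be a set of contexts and $\mathcal A$ a set of $K\ge2$ arms. Each pair $(c,a)$ has a known feature vector $\varphi(c,a)\in\mathbb R^d$ and an unknown reward $f(c,a)$. In each of $T\ge2$ rounds, the learner chooses a context $c_s$ and arms $a_{s,1},a_{s,2}$, and receives a label $y_s\in\{0,1\}$. We write $\mathcal F_s$ for the history through round $s$. A *selection rule* is any way of making these choices from the history and independent randomness.

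**Preference model.** Labels follow the Bradley-Terry-Luce model. Given the history and the chosen triplet, $y_s=1$ with probability $\mu(f(c_s,a_{s,1})-f(c_s,a_{s,2}))$, where $\mu(x)=1/(1+e^{-x})$. Put $M=\max_{c,a,b}|f(c,a)-f(c,b)|$. The smallest slope of $\mu$ at a true reward difference is

$$
\kappa=\dot\mu(M)=\frac1{2+2\cosh M}\le\frac1{4+M^2}. \tag{1}
$$

The analysis of `Neural-ADB` inherits the following conditions from Verma et al. (2025b, Assumption 2 and Theorem 2). They are stated there for the contexts presented to the learner. The gap concerns all contexts, so we impose them on all $N=|\mathcal C|K<\infty$ pairs.

**Assumption 1.**
- The rewards satisfy $|f|\le1$.
- Every feature vector is a unit vector whose two halves are equal.
- The neural tangent kernel matrix $H$ of the feature vectors (Zhou et al., 2020, Definition 4.1) satisfies $H\succeq\lambda_0I$ with $\lambda_0>0$.
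- The constant $B$ satisfies $B^2\ge2\mathbf f^\top H^{-1}\mathbf f$, where $\mathbf f$ is the vector of rewards.

**Performance measure.** The worst sub-optimality gap of the returned policy $\pi:\mathcal C\to\mathcal A$ is

$$
\Delta_T^\pi=\max_{c,a}\,[f(c,a)-f(c,\pi(c))].
$$

## 3 Analysis of Active Preference Feedback Collection

### 3.1 Estimating the reward with a neural network

Let $h(x;\theta)=\sqrt w\,W_D\mathrm{ReLU}(\cdots\mathrm{ReLU}(W_1x))$ have width $w$, depth $D$ and $p$ parameters. The scaling and the random initialization $\theta_0$ are those of Zhou et al. (2020). We use the normalized quantities

$$
h_u(c,a)=h\big(\varphi(c,a);\theta_0+u/\sqrt w\big),\qquad g(c,a)=\nabla_\theta h(\varphi(c,a);\theta_0)/\sqrt w .
$$

Let $z(c,a,b)=g(c,a)-g(c,b)$. Write $E$ for the span of these differences, $R$ for their largest norm, and $z_s=z(c_s,a_{s,1},a_{s,2})$.

With $\ell(y,m)=\log(1+e^m)-ym$, the training loss of `Neural-ADB`, multiplied by $w$, is

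$$
\mathcal L(u)=\sum_{s=1}^T\ell\big(y_s,\,h_u(c_s,a_{s,1})-h_u(c_s,a_{s,2})\big)+\frac\lambda2\|u\|^2 .
$$

Training on the $T$ labels returns a minimizer $\hat u$, and the policy is $\pi(c)=\arg\max_ah_{\hat u}(c,a)$. The linearized losses are

$$
\ell_s(u)=\ell(y_s,\langle z_s,u\rangle),\qquad J(u)=\sum_{s=1}^T\ell_s(u)+\frac\lambda2\|u\|^2 .
$$

Let $\widehat H$ be the Gram matrix of the vectors $g(c,a)$. We call $\theta_0$ *regular* if $\frac34H\preceq\widehat H\preceq\frac54H$ and

$$
h_0=0,\qquad |h_u(c,a)-\langle g(c,a),u\rangle|\le\varepsilon\quad\text{for all }c,a\text{ and }\|u\|^2\le2T/\lambda, \tag{2}
$$

where $\varepsilon$ satisfies $2\varepsilon+R\sqrt{8T\varepsilon/\lambda}\le T^{-1/2}$. If $w\ge\mathrm{poly}(T,N,D,1/\lambda,1/\lambda_0,\log(1/\delta))$, then $\theta_0$ is regular with probability at least $1-\delta$. Regularity also gives a vector $u^\star\in E$ with

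$$
f(c,a)-f(c,b)=\langle z(c,a,b),u^\star\rangle\quad\text{for all }c,a,b,\qquad\|u^\star\|^2\le\tfrac23B^2 . \tag{3}
$$

Both claims are checked after Fact 1. Except in Theorem 2, we condition on a regular $\theta_0$. Failure probabilities are then added, as in the original paper.

### 3.2 `Neural-ADB` and its stated guarantee

Let $V_t=\frac\lambda\kappa I+\sum_{s\le t}z_sz_s^\top$. In round $t$, the algorithm computes the bonuses

$$
\omega(c,a,b)=\nu_T\sqrt{\lambda/\kappa}\;\|z(c,a,b)\|_{V_{t-1}^{-1}}
$$

and selects the context $c$ that maximizes $\max_{a,b}\omega(c,a,b)$. The first arm $a$ maximizes the current network output $h(c,\cdot)$. The second arm maximizes a score over $b\ne a$. The score is $h(c,b)+\omega(c,a,b)$ for UCB, and an independent draw from $\mathcal N(h(c,b)-h(c,a),\omega(c,a,b)^2)$ for TS. Ties are broken by a fixed rule. The parameters are

$$
\tilde d=\log\det\Big(I+\frac\kappa\lambda\sum_{s=1}^T\sum_{(a,b)\in\mathcal A^2}z(c_s,a,b)z(c_s,a,b)^\top\Big),
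$$

$$
\beta_T=\frac1\kappa\sqrt{\tilde d+2\log(1/\delta)},\qquad \nu_T=\big(\beta_T+B\sqrt{\lambda/\kappa}+1\big)\sqrt{\kappa/\lambda}.
$$

For UCB, Verma et al. (2025a) state that, with probability at least $1-\delta$,

$$
\Delta_T^\pi\le\frac{\nu_TL}{G_T}\sqrt{\frac\lambda{\kappa w}}+2\varepsilon'_{w,T},\qquad G_T^2=T\gamma-\sqrt{8\textstyle\sum_sC_s\log(d/\delta)}. \tag{4}
$$

Here $L\ge R\sqrt w$ bounds the unnormalized gradient differences, $C_s\ge\|z_s\|^4$, and $\varepsilon'_{w,T}\ge0$ is an approximation error. For TS, the first term is multiplied by $\log(KT^2)$.

They take $\gamma=\lambda_{\min}(\Sigma_{\max})$, where $\mathbb E[z_sz_s^\top]\preceq\Sigma_{\max}$, but their proof uses $\Sigma_{\max}$ as a lower bound. Their use of Azuma's inequality also needs the expectations to be conditional. For example, if $z_1=\dots=z_T$ is a uniformly random standard basis vector of $\mathbb R^2$, then $\mathbb E[z_sz_s^\top]=I/2$, yet $\sum_sz_sz_s^\top$ is singular. We therefore define

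$$
\Sigma_s=\mathbb E[z_sz_s^\top\mid\mathcal F_{s-1}],\qquad\Gamma_T=\min_{v\in E,\ \|v\|=1}\ \sum_{s=1}^Tv^\top\Sigma_sv .
$$

The corrected hypothesis is $\Gamma_T\ge T\gamma$. This asks less than $\Sigma_s\succeq\gamma I_p$ in every round, which `Neural-ADB` cannot satisfy. Under UCB, for instance, $\Sigma_s=z_sz_s^\top$ has rank one.

### 3.3 Theoretical Results

Let $A=\sum_sz_sz_s^\top$ and $\alpha=\lambda/(3\kappa)$. For $v\in E$, define the penalized excess loss

$$
P(v)=\sum_{s=1}^T\big[\ell_s(u^\star+v)-\ell_s(u^\star)\big]+\frac2{15}v^\top Av+\frac\alpha2\|v\|^2 .
$$

The first lemma is the only probabilistic step. It says that $P$ grows quadratically near the origin.

**Lemma 1.** *For any selection rule, with probability at least $1-\delta$, every $v\in E$ with $R\|v\|\le1/2$ satisfies*

$$
\tfrac18\Gamma_T\|v\|^2\le P(v)+\tfrac12\kappa^2\beta_T^2 .
$$

**Proof sketch.** The function $e^{-P(v)}$ is the product of a likelihood ratio, the factor $e^{-2v^\top Av/15}$ and a Gaussian weight. In each round, averaging over the label removes the likelihood ratio. Averaging over the comparison then replaces $z_sz_s^\top$ by $\Sigma_s$. We integrate over $v$ and apply Markov's inequality, so the matrices $A$ and $\sum_s\Sigma_s$ never have to be compared. Complete proofs of all statements are in Appendix A.

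The second lemma is deterministic. It says that $P$ is small at a point between the truth and the estimate.

**Lemma 2.** *Let $\bar u\in E$ be the minimizer of $J$. Let $v$ be the point of the segment from $0$ to $\bar u-u^\star$ with $R\|v\|=\min\{R\|\bar u-u^\star\|,M\}$. Then $P(2\kappa v)\le\frac12\kappa\lambda B^2$.*

Applying Lemma 1 at this point gives the main result.

**Theorem 1.** *Let Assumption 1 hold and let $\theta_0$ be regular. For any selection rule, with probability at least $1-\delta$,*

$$
\Delta_T^\pi\le R\sqrt{\frac{\beta_T^2+\lambda B^2/\kappa}{\Gamma_T}}+\frac1{\sqrt T},
$$

*where the right side is infinite if $\Gamma_T=0$.*

**Corollary 1 (UCB and TS).** *Suppose also that $\Gamma_T\ge T\gamma$ and $G_T^2>0$. Then, with probability at least $1-\delta$, either variant of `Neural-ADB` satisfies*

$$
\Delta_T^\pi\le\frac{\nu_TL}{\sqrt{T\gamma}}\sqrt{\frac\lambda{\kappa w}}\le\frac{\nu_TL}{G_T}\sqrt{\frac\lambda{\kappa w}} .
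$$

*In particular, (4) and its TS version hold. For fixed problem constants, including $\gamma$, the gap is $\tilde O((\tilde d/T)^{1/2})$.*

The term $2\varepsilon'_{w,T}$, the deviation term in $G_T$ and the extra logarithm for TS are thus all unnecessary.

**Remark 1.** The proof uses the network only through (2) and (3), so it applies to infinite context sets whenever these hold. If $f$ is bounded by a constant larger than one, the same proof bounds $\min\{\Delta_T^\pi,2\}$, by truncating at $\min\{M,2\}$ in Lemma 2.

### 3.4 The Role of the Covariance Hypothesis

With two arms, the context rule provides the required lower bound.

**Proposition 1.** *If $K=2$, then `Neural-ADB` satisfies $\Gamma_T\ge\lambda_0(T/|\mathcal C|-1)-\lambda/\kappa$.*

With three arms, the context rule and the arm rule can work against each other. The arm rule abandons a clearly bad arm, so that arm stays uncertain. The context rule then keeps returning to its context and neglects the others.

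In the instance below, the sum defining $\tilde d$ has rank at most four and trace $\Theta(T)$. Hence $\tilde d=\Theta(\log T)$ and $\nu_T=\Theta(\sqrt{\log T})$ on every trajectory. Since $\tilde d$ depends on future contexts, an implementation must substitute a value for $\nu_T$. We allow any non-anticipating value of this order.

**Theorem 2.** *Fix two contexts, three arms and feature vectors as in Assumption 1. Fix $\lambda>0$, $\kappa=\dot\mu(1)$ and $B^2=12/\lambda_0$. Run either variant of `Neural-ADB` with $\nu_T=\Theta(\sqrt{\log T})$, at a width for which $\theta_0$ is regular with probability at least $0.99$. There is $c_0>0$ such that, for every large $T$, some reward function satisfying Assumption 1 with these $\kappa$ and $B$ has*

$$
\mathbb P\big\{\Delta_T^\pi\ge c_0/\log^3T\big\}\ge1/10 .
$$

The printed hypotheses hold here with $\Sigma_{\max}=R^2I$ and $C_s=R^4$, and they would give a gap of $\tilde O(T^{-1/2})$. The printed statement therefore cannot be proved.

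The eigenvalue estimate behind Theorem 1 of Verma et al. (2025a) needs the same correction. We do not use it, but it also has a short proof without matrix concentration.

**Proposition 2.** *Let $z_1,\dots,z_T$ be adapted vectors in a Euclidean space. Suppose that $\|z_s\|^4\le C_s$ for constants $C_s$ and that $\sum_s\Sigma_s\succeq T\gamma I$. With probability at least $1-\delta$,*

$$
\lambda_{\min}\Big(\sum_sz_sz_s^\top\Big)\ge T\gamma-\sqrt{4\textstyle\sum_sC_s\log(2/\delta)} .
$$

## 4 Related Work

**Neural Contextual Bandits.** Zhou et al. (2020) analyze neural bandits by linearizing a wide network, using estimates of Arora et al. (2019) and Cao and Gu (2019). Verma et al. (2025b) adapt this approach to preference feedback, starting from the stationarity equation of the trained network. We compare only loss values of the network, so its gradients at the trained parameters play no part.

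**Likelihood Mixtures.** The method of mixtures is classical (Robbins, 1970) and underlies the confidence ellipsoids of Abbasi-Yadkori et al. (2011). Kakade and Ng (2004) obtain regret bounds for smooth likelihoods from Gaussian mixtures. Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025) build confidence sets from likelihood mixtures. The last of these is closest to our argument, and it also evaluates the loss between the truth and the estimate.

Related arguments control population risks (Zhang, 2006) and least eigenvalues (Oliveira, 2016). Our curvature estimate is the self-concordance of the logistic loss (Bach, 2010; Faury et al., 2020). What we add is a truncated quadratic term in the mixture, which lets one integral handle both the labels and the adaptive comparisons.

**Active Contextual Dueling Bandits.** The context rule of `Neural-ADB` comes from Das et al. (2024). Their algorithm queries the very pair that makes a context uncertain, and it needs no covariance hypothesis. Theorem 2 shows that this property is lost when the pair is chosen by UCB or TS. Our last step, from estimation error to the gap of a greedy policy, is standard and appears in both papers. We know of no earlier correction or alternative proof of (4).

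## 5 Conclusion

Under a conditional lower bound on the covariance, the gap bound for `Neural-ADB` follows from one likelihood mixture and a convexity argument along a line segment. Without such a hypothesis, the claimed rate fails already for three arms. A natural next step is to make the context rule ignore arms that the arm rule has discarded.

## Appendix A: Deferred Proofs

We begin with the two published properties of the initialization.

**Fact 1** (Zhou et al., 2020, Lemmas B.1 and B.4, after Arora et al., 2019, and Cao and Gu, 2019). *Fix $N$ inputs as in Assumption 1, so that $h(x;\theta_0)=0$ at each of them. There is an absolute constant $C$ such that each statement below holds with probability at least $1-\delta$.*

1. *If $\zeta\in(0,1)$ and $w\ge CD^6\zeta^{-4}\log(ND/\delta)$, then $\|\widehat H-H\|_F\le N\zeta$.*
2. *If $C(wD)^{-3/2}\log^{3/2}(ND^2/\delta)\le\tau\le C^{-1}D^{-6}(\log w)^{-3/2}$, then for all $N$ inputs and all $\|\theta-\theta_0\|\le\tau$,*

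$$
|h(x;\theta)-\langle\nabla_\theta h(x;\theta_0),\theta-\theta_0\rangle|\le C\tau^{4/3}D^3\sqrt{w\log w}.
$$

Apply both parts with $\delta/2$. Taking $\zeta\le\lambda_0/(4N)$ gives $\frac34H\preceq\widehat H\preceq\frac54H$, and so $R^2\le5\max_iH_{ii}=O(D)$. Taking $\tau=\max\{1,\sqrt{2T/\lambda}\}/\sqrt w$ gives (2) with an error proportional to $w^{-1/6}\sqrt{\log w}$. A polynomial width therefore ensures regularity.

For (3), the least-norm solution of $\langle g(c,a),u\rangle=f(c,a)$ has squared norm $\mathbf f^\top\widehat H^{-1}\mathbf f\le\frac43\mathbf f^\top H^{-1}\mathbf f\le\frac23B^2$. Let $u^\star$ be its projection onto $E$.

### A.1 Proof of Lemma 1

Put $\psi(v)=\frac18\Gamma_T\min\{\|v\|^2,1/(2R^2)\}$ and $r=\dim E$. We bound $Z=\int_Ee^{\psi(v)-P(v)}\,dv$ from both sides.

*Upper bound.* Fix $v\in E$, and let $v'$ be its radial projection onto the ball of squared radius $1/(2R^2)$. Given $\mathcal F_{s-1}$ and the triplet of round $s$, the likelihood ratio $e^{\ell_s(u^\star)-\ell_s(u^\star+v)}$ has mean one. Also, $e^{-2x/15}\le(1+2x/15)^{-1}\le1-x/8$ for $0\le x\le1/2$. Using this with $x=\langle z_s,v'\rangle^2\le\langle z_s,v\rangle^2$, we get

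$$
\mathbb E\Big[e^{\ell_s(u^\star)-\ell_s(u^\star+v)-\frac2{15}\langle z_s,v\rangle^2}\,\Big|\,\mathcal F_{s-1}\Big]\le1-\tfrac18v'^\top\Sigma_sv'\le e^{-\frac18v'^\top\Sigma_sv'} .
$$

Each $\Sigma_s$ is $\mathcal F_{s-1}$-measurable, and $\psi(v)\le\frac18\sum_sv'^\top\Sigma_sv'$. Successive conditioning therefore gives $\mathbb E\,e^{\psi(v)-P(v)}\le e^{-\alpha\|v\|^2/2}$. By integration and Markov's inequality, $Z\le(2\pi/\alpha)^{r/2}/\delta$ with probability at least $1-\delta$.

*Lower bound.* Let $R\|v\|\le1/2$ and $\xi\in E$. Since $\dot\mu\le\frac14$ and $\frac14+\frac4{15}\le\frac23$, the Hessian of $P$ on $E$ is at most $W=\frac23A+\alpha I$. Hence

$$
P(v+\xi)+P(v-\xi)\le2P(v)+\xi^\top W\xi .
$$

We also have $\psi(v+\xi)+\psi(v-\xi)\ge2\psi(v)$. If either term on the left is truncated, it alone is at least $2\psi(v)$. Otherwise the inequality is convexity of $\|\cdot\|^2$.

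Pairing $\xi$ with $-\xi$ and using the arithmetic-geometric mean inequality gives

$$
Z\ge e^{\psi(v)-P(v)}\int_Ee^{-\xi^\top W\xi/2}\,d\xi=e^{\psi(v)-P(v)}\,(2\pi/\alpha)^{r/2}\det\big(I+\tfrac{2\kappa}\lambda A\big)^{-1/2}.
$$

The sum defining $\tilde d$ contains each queried pair in both orders, so this determinant is at most $e^{\tilde d}$. The two bounds on $Z$ yield $\psi(v)-P(v)\le\tilde d/2+\log(1/\delta)=\frac12\kappa^2\beta_T^2$. ∎

### A.2 Proof of Lemma 2

Let $\eta=2\kappa\le\frac12$ and $F(t)=\sum_s\ell_s(u^\star+tv)$. The convex function $J$ is non-increasing along the segment from $u^\star$ to $\bar u$, so

$$
F'(1)\le-\lambda\langle u^\star+v,v\rangle\le\lambda\big(\|u^\star\|\|v\|-\|v\|^2\big).
$$

Since $|\ddot\mu|\le\dot\mu$, we have $\dot\mu(m+x)\ge\dot\mu(m)e^{-|x|}$. As $|\langle z_s,v\rangle|\le M$, this gives $F''(t)\ge\kappa e^{-Mt}v^\top Av$ on $[0,1]$. Integration by parts shows that

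$$
F(\eta)-F(0)=\eta F'(1)-\int_0^1\min\{t,\eta\}F''(t)\,dt\le\eta F'(1)-\tfrac12\eta^2q(\eta,M)\,v^\top Av,
$$

where

$$
q(\eta,x)=\int_0^1\min\{t/\eta,1\}e^{-xt}\,dt=\frac{1-e^{-\eta x}}{\eta x^2}-\frac{e^{-x}}x .
$$

The function $q$ decreases in both arguments. If $M\le1$, then $q(\eta,M)\ge q(\frac12,1)>0.41$. If $1\le M\le2$, then $\eta\le\frac25$ by (1), so $q(\eta,M)\ge q(\frac25,2)>0.27$.

In both cases $q(\eta,M)\ge\frac4{15}$, so the curvature term absorbs the term $\frac2{15}\eta^2v^\top Av$ in $P(\eta v)$. Since $\frac\alpha2\eta^2=\frac13\eta\lambda$, we conclude from (3) that

$$
P(\eta v)\le\eta\lambda\big(\|u^\star\|\|v\|-\tfrac23\|v\|^2\big)\le\tfrac38\eta\lambda\|u^\star\|^2\le\tfrac12\kappa\lambda B^2 .\qquad∎
$$

### A.3 Proof of Theorem 1 and Corollary 1

Take $v$ from Lemma 2. By (1), $R\|2\kappa v\|\le2M/(4+M^2)\le1/2$. On the event of Lemma 1, the two lemmas give $\frac12\kappa^2\Gamma_T\|v\|^2\le\frac12\kappa\lambda B^2+\frac12\kappa^2\beta_T^2$. Equivalently,

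$$
\min\{R\|\bar u-u^\star\|,M\}\le R\sqrt{(\beta_T^2+\lambda B^2/\kappa)/\Gamma_T}. \tag{5}
$$

We now pass to the network. The losses are non-negative and $\mathcal L(0)=J(0)=T\log2$, so both $\hat u$ and $\bar u$ lie in the ball $\|u\|^2\le2T/\lambda$. On this ball $|\mathcal L-J|\le2T\varepsilon$, by (2) and because $\ell(y,\cdot)$ is $1$-Lipschitz. Strong convexity of $J$ and $\mathcal L(\hat u)\le\mathcal L(\bar u)$ give

$$
\tfrac\lambda2\|\hat u-\bar u\|^2\le J(\hat u)-J(\bar u)\le4T\varepsilon .
$$

For any $c$ and $a$, let $z=z(c,a,\pi(c))$. Since $\pi$ is greedy, (2) implies $\langle z,\hat u\rangle\le2\varepsilon$. Thus

$$
f(c,a)-f(c,\pi(c))=\langle z,u^\star\rangle\le R\|u^\star-\bar u\|+R\|\bar u-\hat u\|+2\varepsilon\le R\|u^\star-\bar u\|+T^{-1/2}.
$$

The left side is also at most $M$, so (5) proves Theorem 1.

For the corollary, $\Gamma_T\le TR^2$ gives $T^{-1/2}\le R/\sqrt{\Gamma_T}$. Therefore

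$$
\Delta_T^\pi\le\big(\beta_T+B\sqrt{\lambda/\kappa}+1\big)\frac R{\sqrt{\Gamma_T}}=\nu_T\sqrt{\frac\lambda\kappa}\,\frac R{\sqrt{\Gamma_T}} .
$$

It remains to use $R\le L/\sqrt w$, $\Gamma_T\ge T\gamma\ge G_T^2$ and, for TS, $\log(KT^2)\ge1$. ∎

This completes the proof of the main result. The remaining proofs concern Section 3.4 only.

### A.4 Proof of Proposition 1

Let $z_c=z(c,1,2)$, let $n_c$ count the past visits to $c$, and put $k=\lambda/(\kappa\lambda_0)$. The Gram matrix of the vectors $z_c$ is at least $\lambda_0I$. So, as $v$ ranges over $E$, the vector $x=(\langle z_c,v\rangle)_c$ takes every value, and $\lambda_0\|v\|^2\le\|x\|^2$. The current matrix $V$ thus satisfies

$$
\sum_cn_cx_c^2\le v^\top Vv\le\sum_c(n_c+k)x_c^2 .
$$

Since $\|z\|_{V^{-1}}^2=\max_v\langle z,v\rangle^2/v^\top Vv$, we get $1/(n_c+k)\le\|z_c\|_{V^{-1}}^2\le1/n_c$. A context is therefore selected only when its count exceeds the smallest count by at most $k$. Hence every final count is at least $T/|\mathcal C|-k-1$. Finally, $\sum_s\Sigma_s=\sum_cn_cz_cz_c^\top$, so $\Gamma_T\ge\lambda_0\min_cn_c$. ∎

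### A.5 Proof of Theorem 2

Start with the rewards $f(1,\cdot)=(0,0,-1)$ and $f(2,\cdot)=(0,0,0)$, and a regular $\theta_0$. Implied constants do not depend on $T$, $w$ or $\theta_0$.

Fix a context and a round. Let $n_{ab}$ count the past duels between arms $a$ and $b$ in that context, and let $n_a$ count those involving $a$. Write $\omega_{ab}$ for the bonus and $h(a)$ for the current network output. If $j$ is the third arm, then

$$
m_{ab}:=\min\{n_a,n_b\}=n_{ab}+\min\{n_{aj},n_{bj}\}.
$$

**Step 1: the bonuses.** For $v$ in the span of the six gradients, the vector $x=(\langle g(c,a),v\rangle)_{c,a}$ ranges over $\mathbb R^6$, and $\|x\|\asymp\|v\|$. Hence

$$
\|z(c,a,b)\|_{V^{-1}}^2\asymp\max_{x\ne0}\frac{(x_a-x_b)^2}{\|x\|^2+\sum n_{ii'}(x_i-x_{i'})^2},
$$

where the sum runs over the six pairs that share a context. Coordinate vectors show that the maximum is at least $1/(1+m_{ab})$. The denominator is always at least $\frac12(1+m_{ab})(x_a-x_b)^2$. Therefore

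$$
\omega_{ab}^2\asymp\frac{\log T}{1+m_{ab}}. \tag{6}
$$

**Step 2: the estimates.** Put $\Lambda=\log\log T$, and generate the labels of each pair in advance. Apply Hoeffding's maximal inequality on dyadic blocks. With probability at least $0.99$, for all six pairs and all $n\le T$, the frequency $\hat\rho$ of the first $n$ labels and their mean $\rho$ satisfy $n(\hat\rho-\rho)^2\le C_1\Lambda$. Call a round *clean* if this holds at the current counts. Whether a round is clean is determined by its past.

In a clean round, compare the current training loss at its minimizer $\hat u$ and at $u^\star$. Let $\tilde\rho$ be a pair's fitted preference probability and $\mathrm{kl}$ the Bernoulli relative entropy. By (2) and (3),

$$
\tfrac\lambda2\|\hat u\|^2+\sum_{\text{pairs}}n\,\mathrm{kl}(\hat\rho,\tilde\rho)\le\sum_{\text{pairs}}n\,\mathrm{kl}(\hat\rho,\rho)+\tfrac\lambda2B^2+2T\varepsilon=O(\Lambda).
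$$

The last step uses $\mathrm{kl}(\hat\rho,\rho)\le(\hat\rho-\rho)^2/(\rho(1-\rho))$ and $T\varepsilon=O(1)$.

Let $e_{ab}$ be the error in the fitted difference $h(a)-h(b)$. The bound on $\|\hat u\|$ and (2) give $|e_{ab}|=O(\sqrt\Lambda)$. By Pinsker's inequality, there is $C_2$ such that $|e_{ab}|\le1/8$ whenever $n_{ab}\ge C_2\Lambda$.

If $m_{ab}\ge2C_2\Lambda$, this applies either to $\{a,b\}$ or to both other pairs, so $|e_{ab}|\le1/4$. Otherwise, (6) gives $\sqrt\Lambda=o(\omega_{ab})$. In every clean round, then,

$$
|e_{ab}|\le\tfrac14+o(1)\,\omega_{ab}. \tag{7}
$$

**Step 3: the bad arm is abandoned.** Let $k=\lceil\log^3T\rceil$. Consider a clean round in context 1 with $n_3\ge2k$. By symmetry, suppose $n_{13}\ge k$. Then $\omega_{13}=O(1/\log T)$ and $h(1)-h(3)\ge7/8$, so the first arm is 1 or 2.

- If it is 1, then (7) gives $h(2)-h(3)\ge\frac58-o(1)\omega_{12}$, so UCB selects arm 2. Under TS, the score of arm 2 minus that of arm 3 is Gaussian, with mean $h(2)-h(3)$ and standard deviation at least $\omega_{12}$. So TS selects arm 2 with probability at least $1/3$.
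- If it is 2, then $\omega_{23}\le\omega_{12}+\omega_{13}$ shows that UCB selects arm 1. TS does so with probability at least $1/2$.

Each such round increases $n_{12}$ with conditional probability at least $1/3$. In expectation, at most $3k$ of them therefore have $n_{12}<k$. In those with $n_{12}\ge k$, all three bonuses are $O(1/\log T)$. Arm 3 is then selected with probability at most $e^{-\Omega(\log^2T)}=o(1/T)$.

By Markov's inequality, with probability at least $0.9$, these rounds contain at most $31k$ plays of arm 3. Now include the events that $\theta_0$ is regular and that all rounds are clean. With probability at least $0.88$, these events hold and context 1 has $n_3\le33k$ throughout.

**Step 4: the other context is neglected.** By (6), the largest squared bonus of a context is of order $\log T/(1+\min_an_a)$. On the event of Step 3, context 2 is thus selected only while its smallest count is $O(k)$. Some arm of context 2 then appears in at most $m$ duels in total, for a deterministic $m=O(\log^3T)$.

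There are three arms $a$ and two alternatives, $\pi(2)=a$ and $\pi(2)\ne a$. For one of these six choices, the event $\mathcal B$ that $(2,a)$ appears in at most $m$ duels and the alternative holds has probability at least $0.88/6$.

We finish with a change of measure in the manner of Lai and Robbins (1985). Set $f(2,a)=-1/(10m)$ under the first alternative and $f(2,a)=1/(10m)$ under the second. The constants $\kappa$ and $B$ remain valid, so the algorithm is unchanged. On $\mathcal B$, the gap is now at least $1/(10m)$.

Since $\log\mu$ is $1$-Lipschitz, the likelihood of each trajectory in $\mathcal B$ is multiplied by at least $e^{-1/10}$. Under the new rewards, $\mathbb P(\mathcal B)\ge e^{-1/10}\cdot0.88/6>1/10$. ∎

### A.6 Proof of Proposition 2

We use the hyperbolic cosine method of Pinelis (1994). Let $x$ be a fixed vector and $Y$ a centered random vector with $\|Y\|\le b$. Then $\|x+Y\|^2\le\|x\|^2+b^2+2\langle x,Y\rangle$. The right side lies in $[(\|x\|-b)^2,(\|x\|+b)^2]$, and its mean is the midpoint of this interval. Since $t\mapsto\cosh\sqrt t$ is increasing and convex,

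$$
\mathbb E\cosh\|x+Y\|\le\tfrac12\big[\cosh(\|x\|-b)+\cosh(\|x\|+b)\big]\le e^{b^2/2}\cosh\|x\| .
$$

Apply this in the Frobenius norm to multiples of the martingale differences $Y_s=z_sz_s^\top-\Sigma_s$. They satisfy $\|Y_s\|_F^2\le\|z_s\|^4+\|\Sigma_s\|_F^2\le2C_s$. For every $t>0$, we obtain

$$
\mathbb E\cosh\Big(t\Big\|\sum_sY_s\Big\|_F\Big)\le\exp\Big(t^2\sum_sC_s\Big).
$$

Markov's inequality with $t=a/(2\sum_sC_s)$ gives $\mathbb P\{\|\sum_sY_s\|_F\ge a\}\le2\exp(-a^2/(4\sum_sC_s))$. The claim follows because the operator norm is at most the Frobenius norm. ∎
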